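# Convergence of Mean Shift with Recomputed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for mean shift assumes fixed weights, whereas the mean shift tracker recomputes its weights at every iteration. We extend the theorem to this case. If the square root of the kernel profile is convex, no iteration decreases the Bhattacharyya coefficient. If the profile is also tame (piecewise analytic, for example), the locations converge on every image. Without tameness, they converge on every fixed set of pixels when the base weights avoid a set of Hausdorff codimension at least one. For almost all base weights the rate is linear, provided that the points in the final window affinely span the space. The last two results include fixed-weight mean shift with an arbitrary convex profile of finite slope. For tame profiles, the square root condition is necessary and sufficient for convergence on all data under all relaxation factors in (0,2). The Epanechnikov profile violates it, and we exhibit an image on which the original tracker never stops. A stronger acceptance test restores convergence for every tame convex profile.

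## 1 Introduction

Mean shift is widely used for mode seeking and visual tracking, and both uses need the iterations to settle. Theorem 1 of Comaniciu, Ramesh and Meer [6] states that the density values and the locations converge when the kernel profile is convex and decreasing and the data carry fixed positive weights. Its proof is valid for the values. For the locations it infers the Cauchy property from vanishing steps, which is not sufficient (see [2, 14]). The most general published guarantee that we know is due to Yamasaki and Tanaka [19], and covers subanalytic kernels with a convex profile and a Lipschitz gradient.

These results do not apply to the tracker of [6], whose weights depend on the color histogram at the current location. That algorithm therefore checks each move and halves it if the similarity has decreased.

This paper proves convergence with the weights recomputed, under a convexity condition on a power of the profile. Fixed weights are a special case. Even there the result goes beyond [19]: for each data set and generic weights, no smoothness or subanalyticity is needed.

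Section 2 defines the iteration and states the convergence theorems. Section 3 shows in what sense their condition is necessary. Section 4 treats the tame convex profiles that violate it. An example is given in Section 5, and related work is discussed in Section 6. The proofs are in the Appendix.

## 2 Analysis of the Reweighted Iteration

### 2.1 Histogram Weights

A *profile* is a convex nonincreasing function $k:[0,\infty)\to[0,\infty)$ with $k(0)>0$, finite slope at $0$, and limit $0$ at infinity. We put $g=-k'$. At a corner, $-g$ may be any value between the one-sided derivatives, except that $g=0$ wherever $k=0$. Coordinates are scaled so that the bandwidth is one.

Let $x_1,\dots,x_n\in\mathbb R^d$ carry *base weights* $a_i>0$. The indices are partitioned into nonempty color classes $I_1,\dots,I_m$, and the target model gives color $u$ a mass $q_u>0$. Colors absent from the model receive weight zero in the tracker and are discarded. For $0<\alpha\le1$ define

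$$r_i(y)=\|y-x_i\|^2,\qquad P_u(y)=\sum_{i\in I_u}a_i\,k(r_i(y)),\qquad \rho(y)=\sum_{u=1}^m q_u^{1-\alpha}P_u(y)^\alpha. \tag{1}$$

Where $\rho(y)>0$, the weights and the mean shift vector are

$$w_i(y)=a_i\Big(\frac{q_u}{P_u(y)}\Big)^{1-\alpha}\quad(i\in I_u),\qquad M(y)=\frac{V(y)}{W(y)}, \tag{2}$$

$$V(y)=\alpha\sum_i w_i(y)\,g(r_i(y))\,(x_i-y),\qquad W(y)=\alpha\sum_i w_i(y)\,g(r_i(y)). \tag{3}$$

The sums run over the *window* at $y$, the points with $k(r_i(y))>0$. Since $g>0$ wherever $k>0$, we have $W(y)>0$. For a relaxation factor $0<\omega<2$ and a start with $\rho(y_1)>0$, we study

$$y_{j+1}=y_j+\omega M(y_j). \tag{4}$$

Two cases with $\omega=1$ are of main interest.

1. For $\alpha=1$ we have $w_i=a_i$, and $\rho$ is the weighted density estimate up to a constant. This is the setting of Theorem 1 of [6].
2. For $\alpha=1/2$ and $a_i=1$, (4) is the tracking update of [6], and $\rho$ is the Bhattacharyya coefficient up to the normalization of the histogram. As in [6], that normalization is treated as a constant. It cancels in (4) in any case.

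### 2.2 A Sufficient Condition

We call $k$ *tame* if its restriction to each bounded interval is definable in an o-minimal expansion of the real field [8]. This includes profiles made of finitely many pieces, each analytic on a closed interval or given by a formula in real powers, exponentials and logarithms. Corners are allowed.

**Theorem 1.** *Let $k$ be a profile with $k^\alpha$ convex. The following hold for all points, colors, base weights and models, and for every sequence (4).*

*(a) We have*

$$\rho(y_{j+1})-\rho(y_j)\ \ge\ \Big(\frac2\omega-1\Big)W(y_j)\,\|y_{j+1}-y_j\|^2. \tag{5}$$

*The values $\rho(y_j)$ converge, the locations are bounded, and $M(y_j)\to0$.*

*(b) If $k$ is tame, then $\sum_j\|y_{j+1}-y_j\|<\infty$, so the locations converge.*

For the tracker, the condition is that $\sqrt k$ be convex. It holds for the normal profile, the biweight $(1-x)_+^2$ and the triweight $(1-x)_+^3$. With these kernels the halving step of [6] is never executed.

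### 2.3 Removing Tameness

Pixels lie on a lattice, so they cannot be assumed to be in general position. The next theorem leaves the points arbitrary and asks only that the weights, or the model, be generic. Convergence is called *linear* if $\|y_j-y^*\|\le C\theta^j$ for some $C$ and some $\theta<1$. Hausdorff measure is denoted by $\mathcal H^s$.

**Theorem 2.** *Let $k$ be any profile with $k^\alpha$ convex, and fix any points and colors.*

*(a) Fix $q$. For all $a\in(0,\infty)^n$ outside a set of $\sigma$-finite $\mathcal H^{n-1}$ measure, every sequence (4) converges.*

*(b) Fix $q$. For almost every $a$, the convergence is linear whenever the window at the limit contains $d+1$ affinely independent points.*

*(c) Fix $a$, and let $\alpha<1$. For almost every model $q$ the following holds. Suppose a sequence (4) has an accumulation point $y^*$ at which the gradients $\nabla P_u(y^*)$ span $\mathbb R^d$, where $u$ ranges over the colors with $P_u$ positive and differentiable at $y^*$. Then the sequence converges linearly to $y^*$.*

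*The exceptional sets do not depend on $y_1$ or $\omega$.*

For $\alpha=1$, part (a) establishes the weighted statement of [6] for every profile and every data set, apart from a set of weights of codimension at least one. The profile may have infinitely many corners. Part (c) applies to the tracker with its usual unit base weights.

## 3 Necessity of the Condition

Two points of different colors show that the convexity of $k^\alpha$ cannot be dropped.

**Theorem 3.** *Let $d\ge1$, $n=m=2$, $a=(1,1)$ and $q=(\frac12,\frac12)$.*

*(a) If $k$ is a profile and $k^\alpha$ is not convex, then for some $\omega\in(0,2)$ and some pair of points, (4) has an orbit of period two.*

*(b) If $k(x)=(1-x)_+^\beta$ with $1\le\beta<1/\alpha$, such a pair exists for every $\omega\in(0,2)$.*

By Theorems 1 and 3, a tame profile gives convergence for all data and all $\omega\in(0,2)$ **if and only if** $k^\alpha$ is convex. Within the family $(1-x)_+^\beta$, $\beta\ge1$, the tracking update converges on all data exactly when $\beta\ge2$. In particular, no constant damping factor makes it always converge with the Epanechnikov profile, $\beta=1$.

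## 4 Safeguarded Tracking Algorithm

The algorithm of [6] accepts any move that does not decrease $\rho$. We replace this test by a truncated form of Armijo's rule [3]. The truncation is used because $V$ can be unbounded when a color is about to leave the window.

**Safeguarded maximization of $\rho$.** Given $y_j$ with $\rho(y_j)>0$:

1. Compute $V_j=V(y_j)$ and $M_j=M(y_j)$, and set $s=1$.
2. Halve $s$ until
$$\rho(y_j+sM_j)-\rho(y_j)\ \ge\ s\|M_j\|\min\{\|V_j\|,1\}. \tag{6}$$
3. Set $y_{j+1}=y_j+sM_j$.

**Theorem 4.** *Let $k$ be any tame profile and $0<\alpha\le1$. For all points, colors, base weights and models, Step 2 ends after finitely many halvings, $\sum_j\|y_{j+1}-y_j\|<\infty$, and $M(y_j)\to0$.*

The last assertion shows that the convergence is not an artifact of shrinking $s$. When $k^\alpha$ is convex, (5) shows that $s=1$ always passes the test, and the algorithm is (4) with $\omega=1$.

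## 5 An Example

The original test does not ensure termination. Take $\alpha=1/2$, $\omega=1$, unit base weights, and the Epanechnikov profile with bandwidth 65 pixels. In pixel coordinates, give color 1 to $(54,0)$, color 2 to $(-54,0)$, and color 3 to the two pixels $\pm(9,64)$. All other pixels have a color absent from the model, and

$$q_1:q_2:q_3=1859:1859:200.$$

For $y$ near $(\pm2,0)$, all four pixels are in the window. The color centroids have abscissas $\mu_u=54,-54,0$ and lie on the horizontal axis, so the next location is on that axis. At $y=(\xi,0)$ put

$$D_1=4225-(\xi-54)^2,\qquad D_2=4225-(\xi+54)^2,\qquad D_3=48-\xi^2.$$

The total weights of the three colors are proportional to $\sqrt{1859/D_1}$, $\sqrt{1859/D_2}$ and $20/\sqrt{D_3}$. Let $\nu_u$ be these weights normalized to sum to one. The new abscissa is $T(\xi)=\sum_u\nu_u\mu_u$. Near $\pm2$, the map $T$ is odd and $\rho(\xi,0)$ is even.

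At $\xi=2$ we have $D=(39^2,33^2,44)$ and $\nu=(11,13,30)/54$. Hence $T(2)=-2$, and

$$T'(2)=\sum_u\nu_u\frac{(\mu_u+2)(2-\mu_u)}{D_u}=-\frac1{54}\Big(\frac{32032}{1521}+\frac{37856}{1089}-\frac{120}{44}\Big)=-0.983\ldots$$

For $\xi$ slightly larger than 2, it follows that $2<-T(\xi)<\xi$. Also $\rho(\xi,0)$ is strictly decreasing near 2, since its derivative is a positive multiple of $T(\xi)-\xi$. Therefore $\rho$ increases strictly at every iteration, and every step is longer than four pixels. The algorithm of [6] never halves a step and never stops.

By continuity, the same happens for an open set of starts in the plane. The cycle is attracting, so for the unchecked iteration (4) it persists under small changes of $a$. Thus the conclusion of Theorem 2(a) also fails for this profile.

## 6 Discussion

With fixed weights, convergence was known for the Epanechnikov kernel [5, 13], for finitely many critical points [14], in dimension one under further hypotheses [2], for analytic kernels [18], and for the subanalytic class of [19], where rates are also given. The journal version [7] of the tracker regards the halving step as dispensable on empirical grounds. Theorem 1 justifies this when $\sqrt k$ is convex. Rank conditions similar to that in Theorem 2(c) appear in multiple kernel tracking [12].

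Several tools are borrowed. The view of mean shift as bound optimization is from [10], and our use of Hölder's inequality parallels that of Jensen's inequality in the EM algorithm. The finite length argument is that of [1], combined with the nonsmooth inequality of [4]. For $\alpha=1$, Theorem 1(b) is a direct application of these tools. The parametrization in Lemma 3 adapts Minty's device [16]. Generic regularity of critical points of semialgebraic functions is studied in [9], and the passage from an error bound to a linear rate follows [15].

Two limits should be noted. For profiles that are not tame, we make no claim about the exceptional weights. For the single value $\omega=1$, we prove the convexity of $k^\alpha$ necessary only within the family $(1-x)_+^\beta$.

## APPENDIX

Write $\kappa=k^\alpha$, $c_u=q_u^{1-\alpha}$ and $\Delta_j=y_{j+1}-y_j$. Put $\gamma(x)=\alpha k(x)^{\alpha-1}g(x)$ where $k(x)>0$, and $\gamma(x)=0$ elsewhere. We use $0^0=1$. For any probability vector $(\pi_i)_{i\in I_u}$, Hölder's inequality gives

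$$P_u(z)^\alpha\ \ge\ \sum_{i\in I_u}\pi_i^{1-\alpha}a_i^\alpha\,\kappa(r_i(z)), \tag{A.1}$$

with equality if $a_ik(r_i(z))=\pi_iP_u(z)$ for all $i\in I_u$. If $P_u(y)>0$ and $\pi_i=a_ik(r_i(y))/P_u(y)$, then

$$\alpha\,w_i(y)\,g(r_i(y))=c_u\,\pi_i^{1-\alpha}a_i^\alpha\,\gamma(r_i(y)). \tag{A.2}$$

### Proof of Theorem 1

The quantities (A.2) can be discontinuous in $y$, so we enlarge the space. Let $\kappa$ be convex. A *state* over $y$ is a tuple $\sigma=(y,(\gamma_i),(\zeta_i))$ such that:

- $0\le\gamma_i\le-\kappa'(0)$, and $-\gamma_i$ is a subgradient of $\kappa$ at $r_i(y)$;
- for each $u$, $(\zeta_i)_{i\in I_u}$ is a probability vector with $k(r_i(y))=\zeta_i\sum_{l\in I_u}k(r_l(y))$.

The set of states does not depend on $a$ or $q$, and the states over a compact set form a compact set. For $i\in I_u$ define

$$\lambda_i=c_u\,\gamma_i\,\zeta_i^{1-\alpha}\,a_i\Big(\sum_{l\in I_u}a_l\zeta_l\Big)^{\alpha-1},\qquad V(\sigma)=\sum_i\lambda_i(x_i-y),\qquad W(\sigma)=\sum_i\lambda_i. \tag{A.3}$$

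These functions and their derivatives in $(a,c)$ are jointly continuous in $(\sigma,a,c)$. Every point of the window has $\zeta_i>0$ and $\gamma_i>0$, hence $\lambda_i>0$. By (A.2), a state with $\gamma_i=\gamma(r_i(y))$ reproduces the values (3). We attach such a state $\sigma_j$ to each $y_j$.

**Lemma 1.** *If $\kappa$ is convex, then for every state $\sigma$ over $y$ and every $z$,*

$$\rho(z)-\rho(y)\ \ge\ 2\langle V(\sigma),z-y\rangle-W(\sigma)\|z-y\|^2. \tag{A.4}$$

*Proof.* Take $\pi_i=a_i\zeta_i/\sum_{l\in I_u}a_l\zeta_l$. Then (A.1) is an equality at $y$, and $\lambda_i=c_u\pi_i^{1-\alpha}a_i^\alpha\gamma_i$. Using (A.1) at $z$ and the subgradient inequality for $\kappa$, we get

$$\rho(z)-\rho(y)\ge\sum_i\lambda_i\big(r_i(y)-r_i(z)\big).$$

Expanding the squares gives (A.4). ∎

Setting $z=y_{j+1}$ and $\sigma=\sigma_j$ yields (5). The set $\{\rho\ge\rho(y_1)\}$ is compact, because $\rho$ is continuous and vanishes at infinity. On the states over this set, $W$ is continuous and positive, so it lies between two positive constants. Summing (5) now gives $\Delta_j\to0$. This proves (a).

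For (b) we use the nonsmooth Kurdyka–Łojasiewicz inequality [4] in the following form. Let $F$ be continuous and definable on a closed ball, and let $F^*\in\mathbb R$. There are $\varepsilon>0$ and a continuous increasing definable $\psi$ on $[0,\varepsilon)$, of class $C^1$ on $(0,\varepsilon)$ and with $\psi(0)=0$, such that

$$\psi'(|F(y)-F^*|)\,\|v\|\ge1$$

whenever $y$ is interior, $0<|F(y)-F^*|<\varepsilon$, and $F(z)\ge F(y)+\langle v,z-y\rangle-o(\|z-y\|)$. Such a $v$ is called a Fréchet subgradient. Since $\psi'$ is monotone near $0$, we may enlarge $\psi$ and reduce $\varepsilon$ so that $\psi$ is concave and $\psi'\ge1$.

**Lemma 2.** *Let $k$ be a tame profile, with $\kappa$ not necessarily convex. Suppose that $\rho(y_1)>0$, that each $\Delta_j$ is a multiple of $V(y_j)$, and that for some $\theta>0$*

$$\rho(y_{j+1})-\rho(y_j)\ge\theta\|\Delta_j\|\min\{\|V(y_j)\|,1\}\quad\text{for all }j.$$

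*Then $\sum_j\|\Delta_j\|<\infty$.*

*Proof.* Convexity of $k$ gives

$$P_u(z)\ge P_u(y)+2\Big\langle\sum_{i\in I_u}a_ig(r_i(y))(x_i-y),\,z-y\Big\rangle-O(\|z-y\|^2). \tag{A.5}$$

Where $P_u(y)>0$, raise this to the power $\alpha$ and expand. For the other colors use $P_u(z)^\alpha\ge0$. It follows that $2V(y)$ is a Fréchet subgradient of $\rho$ at $y$.

The sequence is bounded, as above. Every o-minimal expansion of the real field has an o-minimal expansion containing the exponential [17], so $\rho$ is definable on a ball containing the sequence in its interior. Let $e_j=\lim_l\rho(y_l)-\rho(y_j)$. If some $e_j=0$, the sequence is constant from then on. Otherwise, for large $j$,

$$\psi(e_j)-\psi(e_{j+1})\ge\psi'(e_j)(e_j-e_{j+1})\ge\tfrac\theta2\|\Delta_j\|,$$

and the left side telescopes. ∎

The right side of (5) equals $(2-\omega)\|V(y_j)\|\,\|\Delta_j\|$, so Lemma 2 proves (b). ∎

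### Proof of Theorem 2

Let $t\in(0,\infty)^N$ be the parameter that varies: $t=a$ in (a) and (b), and $t=c$ in (c). Put

$$J(\sigma,t)=\partial_tV(\sigma,t),\qquad Z=\{(\sigma,t):V(\sigma,t)=0,\ W(\sigma,t)>0\}.$$

A bounded sequence with vanishing steps has a compact connected set of accumulation points. By the proof of Theorem 1(a) and compactness, over each accumulation point of (4) there is a state $\sigma$ with $(\sigma,t)\in Z$.

**Lemma 3.** *Let $(\sigma_0,t_0)\in Z$ and $J_0=J(\sigma_0,t_0)$. There are an open neighborhood $U$ of $(\sigma_0,t_0)$ and constants $\mu,C$ such that*

$$\|y-y'\|+\|t-t'\|\le C\,\|(t-\mu J_0^\top y)-(t'-\mu J_0^\top y')\|$$

*for all $(\sigma,t),(\sigma',t')\in Z\cap U$ whose locations satisfy $y-y'\in\operatorname{range}J_0$.*

*Proof.* Choose $b>0$ with $\|J_0^\top v\|^2\ge b\|v\|^2$ on the range of $J_0$. Put $W_1=W(\sigma_0,t_0)+1$ and $\mu=(W_1+2)/b$. Choose $0<\varepsilon\le1$ with $\varepsilon\mu\|J_0\|\le1$. Let $U$ be a product of a neighborhood of $\sigma_0$ and a ball about $t_0$, on which $W\le W_1$ and $\|J-J_0\|\le\varepsilon$.

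Write $\delta y=y-y'$ and $\delta t=t-t'$. Apply (A.4), with the same parameter $t$, to $\sigma$ at $z=y'$ and to $\sigma'$ at $z=y$. Adding the two inequalities and using $V(\sigma,t)=0$ gives

$$\langle V(\sigma',t),\delta y\rangle\le W_1\|\delta y\|^2.$$

Since $V(\sigma',t')=0$, we have $\|V(\sigma',t)-J_0\delta t\|\le\varepsilon\|\delta t\|$. Therefore

$$\langle\delta t,J_0^\top\delta y\rangle\le W_1\|\delta y\|^2+\varepsilon\|\delta t\|\|\delta y\|.$$

Substituting $\delta t=\eta+\mu J_0^\top\delta y$, we obtain

$$(W_1+2)\|\delta y\|^2\le(W_1+1)\|\delta y\|^2+(1+\|J_0\|)\|\eta\|\|\delta y\|.$$

Thus $\|\delta y\|\le(1+\|J_0\|)\|\eta\|$, and the bound on $\delta t$ follows. ∎

**Part (a).** In logarithmic coordinates, the map

$$a\mapsto\Big(a_i\big(\textstyle\sum_{l\in I_u}a_l\zeta_l\big)^{\alpha-1}\Big)_i$$

has a block diagonal Jacobian with blocks $I-(1-\alpha)\mathbf 1\pi^\top$, where $\pi$ is as in Lemma 1. Each block has determinant $\alpha\ne0$. By (A.3),

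$$\operatorname{range}J=\operatorname{span}\{x_i-y:\lambda_i>0\}. \tag{A.6}$$

Split $Z$ into finitely many sets $Z_A$ according to $A=\{i:\lambda_i>0\}$. On $Z_A$ the location $y$ is a convex combination of $\{x_i\}_{i\in A}$, so (A.6) is the direction space of their affine hull. The range condition of Lemma 3 therefore holds for any two elements of $Z_A$.

Cover each $Z_A$ by countably many bounded neighborhoods from Lemma 3, centered in $Z_A$. The pairs $(y,a)$ arising from $Z$ are then covered by countably many sets $S_l$, each a Lipschitz image of a bounded subset of $\mathbb R^n$. In particular $\mathcal H^n(S_l)<\infty$. Eilenberg's inequality [11, 2.10.25], applied to the projection onto $a$, states that

$$\int^*\mathcal H^1\big(\{y:(y,a)\in S_l\}\big)\,d\mathcal H^{n-1}(a)\le C_n\,\mathcal H^n(S_l).$$

Hence the set of $a$ for which one of these fibers has positive $\mathcal H^1$ measure is $\sigma$-finite for $\mathcal H^{n-1}$. For every other $a$, the accumulation set of (4) is connected and $\mathcal H^1$-null. It is therefore a single point.

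**An error bound.** Let $t$ be either parameter, and let $Z^\circ$ be the part of $Z$ where $J$ has rank $d$. Cover $Z^\circ$ by countably many neighborhoods $U_l$ from Lemma 3, centered in $Z^\circ$. The range condition is automatic in them. So on $Z\cap U_l$, both $y$ and $t$ are Lipschitz functions of $\eta=t-\mu J_0^\top y$.

Extend the second function to a Lipschitz map $T_l:\mathbb R^N\to\mathbb R^N$. By Rademacher's theorem and the area formula [11, 3.1.6, 3.2.3], the points where $T_l$ has no invertible differential have a Lebesgue null image. Fix $t$ outside all these images.

Let $(\sigma^*,t)\in Z^\circ\cap U_l$ have location $y^*$. We claim that

$$\|y-y^*\|\le C\|V(\sigma,t)\| \tag{A.7}$$

for all states $\sigma$ near $\sigma^*$. Let $B$ be a right inverse of $J(\sigma^*,t)$. For such $\sigma$, the map $v\mapsto v-V(\sigma,t+Bv)$ is a $\frac12$-contraction of a fixed small closed ball about $0$ into itself. Its fixed point gives $t'$ with

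$$(\sigma,t')\in Z\cap U_l,\qquad\|t'-t\|\le2\|B\|\,\|V(\sigma,t)\|.$$

Let $\eta'$ and $\eta^*$ be the coordinates of $(\sigma,t')$ and $(\sigma^*,t)$. Then $\eta'\to\eta^*$ as $\sigma\to\sigma^*$. Since $T_l(\eta^*)=t$, the map $T_l$ has an invertible differential at $\eta^*$. Thus $\|\eta'-\eta^*\|\le C'\|t'-t\|$ for $\sigma$ close to $\sigma^*$, and Lemma 3 gives (A.7).

**Parts (b) and (c).** Let $y^*$ be an accumulation point such that $J$ has rank $d$ at every state over $y^*$. Then (A.7) holds, with one constant, for all states over a neighborhood of $y^*$. Otherwise there would be states with $y\to y^*$ and $\|V\|/\|y-y^*\|\to0$. A subsequence would converge to a state $\sigma^*$ with $(\sigma^*,t)\in Z^\circ$, contradicting the claim.

It follows that $y^*$ is isolated in the accumulation set, so $y_j\to y^*$. Put $e_j=\rho(y^*)-\rho(y_j)\ge0$. Apply (A.4) at a state over $y^*$ with $V=0$, then (A.7), then (5). For large $j$ this gives

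$$e_j\le C_1\|y_j-y^*\|^2\le C_2\|V(y_j)\|^2\le C_3(e_j-e_{j+1}).$$

Hence $e_j$ decreases geometrically, and the same chain bounds $\|y_j-y^*\|^2$ by a multiple of $e_j$.

It remains to check the rank. In (b) it follows from (A.6), since every point of the window has $\lambda_i>0$. In (c), column $u$ of $J$ is $v_u=c_u^{-1}\sum_{i\in I_u}\lambda_i(x_i-y^*)$. Lemma 1, applied to that color alone, shows that $2v_u$ is a Fréchet subgradient of $P_u^\alpha$. If $P_u$ is positive and differentiable at $y^*$, then $2v_u=\alpha P_u^{\alpha-1}\nabla P_u(y^*)$, so the columns span $\mathbb R^d$.

Finally, $q\mapsto c$ is a diffeomorphism of the positive orthant, and scaling $q$ does not change (4). The exceptional models are therefore null in the probability simplex as well. ∎

### Proof of Theorem 3

Let $0<r<s$ with $k(s^2)>0$, and write $\gamma_r=\gamma(r^2)$ and $\gamma_s=\gamma(s^2)$. Place the two points at coordinates $0$ and $r+s$ on a line. By (A.2), the mean shift at $r$ is $(s\gamma_s-r\gamma_r)/(\gamma_r+\gamma_s)$, and the mean shift at $s$ is its negative. Thus (4) exchanges $r$ and $s$ when $\omega$ equals

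$$\omega(r,s)=\frac{(s-r)(\gamma_r+\gamma_s)}{s\gamma_s-r\gamma_r}.$$

Twice the denominator minus the numerator is $(r+s)(\gamma_s-\gamma_r)$. Hence $0<\omega(r,s)<2$ whenever $\gamma_r<\gamma_s$.

(a) On the interval where $k>0$, the function $\kappa$ is locally Lipschitz with derivative $-\gamma$ almost everywhere. If $\gamma$ were nonincreasing in the interior of that interval, $\kappa$ would be convex on $[0,\infty)$. So a pair with $\gamma_r<\gamma_s$ exists.

(b) Here $\gamma(x)=\alpha\beta(1-x)^{\alpha\beta-1}$, and $\omega(r,s)$ is continuous on the connected set $0<r<s<1$. It tends to $1-r$ as $s\to1$, and $\omega(r,2r)\to2$ as $r\to0$. It therefore takes every value in $(0,2)$. ∎

### Proof of Theorem 4

If $M_j=0$, then $s=1$ is accepted. Otherwise the Fréchet subgradient $2V_j$ from the proof of Lemma 2 gives

$$\rho(y_j+sM_j)-\rho(y_j)\ge2s\|M_j\|\|V_j\|-o(s),$$

so Step 2 ends. Lemma 2 then gives finite length. Let $y^*$ be the limit, and note that $\rho(y^*)>0$.

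Suppose that the bounded sequence $M_j$ does not tend to $0$. Pass to a subsequence along which $M_j\to M^*\ne0$, the window is a fixed set of points, and

$$\lambda_i^j=\alpha\,w_i(y_j)\,g(r_i(y_j))\to\lambda_i^*\in[0,\infty],$$

where $\lambda_i^j=0$ outside the window. The sum $W^*=\sum_i\lambda_i^*$ is positive, since $k(r_i(y^*))>0$ for some $i$. The accepted factors tend to zero along the subsequence, so each fixed $s=2^{-l}$ is eventually rejected. By continuity of $\rho$,

$$\rho(y^*+sM^*)-\rho(y^*)\le s\|M^*\|\min\{W^*\|M^*\|,1\},\qquad s=1,\tfrac12,\tfrac14,\dots \tag{A.8}$$

Let $L_u$ be the lower right derivative at $s=0$ of $c_uP_u(y^*+sM^*)^\alpha$. We examine the inequality

$$L_u\ge2\sum_{i\in I_u}\lambda_i^*\langle x_i-y^*,M^*\rangle. \tag{A.9}$$

If $P_u(y^*)>0$, the limits $\lambda_i^*$ are finite. Limits of subgradients of $k$ are subgradients, so (A.5) holds at $y^*$ with the limiting slopes and gives (A.9). If color $u$ has no point in the fixed window, then $P_u(y^*)=0$, so $L_u\ge0$, and (A.9) holds with right side zero.

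Call the remaining colors *fading*. They have $P_u(y_j)>0$ and $P_u(y^*)=0$. If one exists, $k$ has bounded support $[0,R]$, and $r_i(y_j)\to R$ from below for each of its points in the fixed window. By tameness, $\Gamma=\lim_{x\uparrow R}\gamma(x)$ exists in $[0,\infty]$. The mean value theorem gives $\kappa(R-\delta)/\delta\to\Gamma$ as $\delta\downarrow0$. Passing to a further subsequence, assume that the vectors $\pi$ in (A.2) converge for each fading color.

*Case 1: no color is fading, or $\Gamma<\infty$.* For a fading color, apply (A.1) with the limiting $\pi$ and keep only the points of the fixed window. We have $\kappa(R+\delta)\ge-\Gamma\delta-o(|\delta|)$ for both signs of $\delta$. Together with (A.2), this gives (A.9) with finite $\lambda_i^*$. Summing over all colors yields $\sum_uL_u\ge2W^*\|M^*\|^2$, which contradicts (A.8).

*Case 2: some color is fading and $\Gamma=\infty$.* That color has a point with positive limiting $\pi_i$, so $W^*=\infty$ by (A.2). The weights of the colors that are not fading stay bounded. Hence $M^*$ is a convex combination of vectors $x_i-y^*$ belonging to fading colors and satisfying $r_i(y^*)=R$. One of them, say of color $u$, has $\langle x_i-y^*,M^*\rangle>0$. Since $P_u^\alpha\ge a_i^\alpha\kappa(r_i)$ and $\Gamma=\infty$, we get $L_u=+\infty$. Every other fading color has a nonnegative lower derivative, and the remaining colors satisfy (A.9). This again contradicts (A.8).

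Therefore $M_j\to0$. ∎

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 16, 2005.

[2] Y. Aliyari Ghassabeh, "On the convergence of the mean shift algorithm in the one-dimensional space," *Pattern Recognition Letters*, 34, 2013.

[3] L. Armijo, "Minimization of functions having Lipschitz continuous first partial derivatives," *Pacific J. Math.*, 16, 1966.

[4] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, 18, 2007.

[5] D. Comaniciu, P. Meer, "Mean shift analysis and applications," *Proc. ICCV*, 1999.

[6] D. Comaniciu, V. Ramesh, P. Meer, "Real-time tracking of non-rigid objects using mean shift," *Proc. CVPR*, 2000.

[7] D. Comaniciu, V. Ramesh, P. Meer, "Kernel-based object tracking," *IEEE Trans. PAMI*, 25, 2003.

[8] L. van den Dries, C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 84, 1996.

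[9] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, 26, 2016.

[10] M. Fashing, C. Tomasi, "Mean shift is a bound optimization," *IEEE Trans. PAMI*, 27, 2005.

[11] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[12] G. D. Hager, M. Dewan, C. V. Stewart, "Multiple kernel tracking with SSD," *Proc. CVPR*, 2004.

[13] K. Huang, X. Fu, N. D. Sidiropoulos, "On convergence of Epanechnikov mean shift," *Proc. AAAI*, 2018.

[14] X. Li, Z. Hu, F. Wu, "A note on the convergence of the mean shift," *Pattern Recognition*, 40, 2007.

[15] Z.-Q. Luo, P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Ann. Oper. Res.*, 46, 1993.

[16] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 29, 1962.

[17] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, 508, 1999.

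[18] R. Yamasaki, T. Tanaka, "Properties of mean shift," *IEEE Trans. PAMI*, 42, 2020.

[19] R. Yamasaki, T. Tanaka, "Convergence analysis of mean shift," *IEEE Trans. PAMI*, 46, 2024. arXiv:2305.08463.
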